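\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cFall}{\mathcal{F}^{\mathrm{all}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
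\newcommand{\ths}{\boldsymbol{\theta}^{\star}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\hbb}{\widehat{\boldsymbol{b}}}
\newcommand{\Ub}{U_{\mathrm{belief}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Regret Analysis for Contextual Bandits\\ with Latent State Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits in which a hidden Markov chain emits the contexts and selects the reward parameter. \citet{LS26} proved that a staged version of LinUCB has pseudo-regret $\tO(T^{7/8})$ with high probability in this model. We give a short, self-contained proof of their theorem, for the same strategy, the same confidence bonuses and the same assumptions, with a closed-form bound no larger than theirs. Besides the usual optimism argument, the proof consists of a second-moment bound for a single stage and of a telescoping sum of traces. As a by-product, a different tuning of the strategy achieves $\tO(T^{3/4})$, which answers one of their open questions.
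\end{abstract}

\section{Introduction and Related Works}

We study a linear contextual bandit problem driven by an unobserved finite Markov chain: the current state determines both the law of the context and the parameter of the reward. With a single state, this is the problem addressed by LinUCB \citep{Chu11,APS11}. With several states, the learner competes with an oracle that knows the model and infers the state from the contexts. The main result of \citet[Theorem~4.2]{LS26} is that LinUCB, fed with estimated beliefs and updated in stages, has pseudo-regret $\tO(T^{7/8})$ against this oracle.

\paragraph{Motivation.}
Past rewards reveal information on the current state. The differences between the rewards and their belief-based predictions are therefore not martingale increments, and the standard analysis of LinUCB fails. The proof by \citet{LS26}, the only one we are aware of, follows this information through the successive updates of the algorithm. Our aim is to show that one need not follow it at all.

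\paragraph{Specific literature review.}
\citet{Nelson22} studied a model whose rewards depend on beliefs rather than on states. They controlled estimation errors through second moments, filter forgetting, and Markov's inequality. \citet{LS26} adopted this scheme, and so do we. From the latter we also take the strategy, the use of Euclidean rather than self-normalized norms, and the treatment of the belief estimation error.

Withholding recent rewards is also how \citet{Kha24} and \citet{ACFN25} deal with mixing in linear bandits. Their results do not cover the present setting: the first benchmark is based on the stationary mean of the parameter, and the second work assumes sub-Gaussian noise and decision sets fixed in advance. Our inequality~\eqref{eq:key} is an analogue of the mixing condition of \citet[Assumption~1]{ACFN25}, with the later contexts added to the conditioning.

Finally, Lemma~\ref{lm:trace} is a staged version of the case $p=2$ of the generalized elliptical potential lemma of \citet{CVA20}. We prove it by telescoping the trace of a matrix function, a standard device in online learning (see, e.g., \citealp{DHS11}).

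\subsection*{Main Contributions; Comparison to \citet{LS26}}

\paragraph{Contribution 1: A simpler proof.}
Three changes account for the simplification. Lemma numbers in this list refer to \citet{LS26}.
\begin{enumerate}
\item \emph{No auxiliary posterior.} The original proof centers rewards at the posterior of the state given the contexts and the past estimates of the algorithm. It handles joint posteriors of pairs of states (Lemmas~D.1 and~E.2), and then returns to the beliefs (Lemmas~E.4 and~E.5). We center at the beliefs and condition on the whole past, hidden states included. The earlier factor in a product of two residuals is then known, and one use of the forgetting assumption bounds the later one.
\item \emph{No interaction between stages.} The original proof bounds correlations across stages as a separate case, and takes a union bound over stages. We only compute within a stage. The Cauchy--Schwarz inequality and one use of Markov's inequality then cover all stages at once.
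\item \emph{No determinants.} A scalar inequality and a telescoping sum replace the elliptical potential lemma and its staged extension (Lemmas~A.4--A.6 and~E.6).
\end{enumerate}
The proof invokes no result from the literature on bandits or hidden Markov models.

\paragraph{Contribution 2: A better rate after retuning.}
\citet[Section~6]{LS26} ask whether the rate $T^{3/4}$ can be reached in this model. Adding Doob's maximal inequality to our proof shows that it can.

\subsection*{Outline}

Sections~\ref{sec:setting} and~\ref{sec:algo} recall the model and the strategy. Section~\ref{sec:bounds} states the theorem, and Section~\ref{sec:proof} contains its entire proof. Appendix~\ref{app:retune}, which that proof does not use, derives the $T^{3/4}$ rate.

\section{Setting, Notation, and Regret Definition}
\label{sec:setting}

The model and all four assumptions of this article are those of \citet[Assumptions~2.1, 2.3, 3.1 and~4.1]{LS26}.

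\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$ and $\bx_{\tau:t}=(\bx_\tau,\ldots,\bx_t)$. The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\preceq$ is the positive semi-definite order. For $\bb\in\R^H$ and $\boldsymbol{u}\in\R^d$, we set $\bb\otimes\boldsymbol{u}=(\bb(h)\boldsymbol{u})_{h\in[H]}\in\R^{dH}$. The symbols $\cO$ and $\tO$ refer to the dependence on $T$, the second one up to poly-logarithmic factors.

\subsection{Latent Dynamic and Learning Protocol}

The hidden states $h_t\in[H]$ form a homogeneous Markov chain, and the context $\bx_t\in\cX\subseteq\R^m$ is drawn from an emission law $\nu_{h_t}$. At round $t$, the learner sees $\bx_t$, picks $a_t$ in a finite set $\cA$, and observes $r_t(a_t)$, where
\[
r_t(a)=\bphi(a,\bx_t)^\top\ths_{h_t}+\eta_t(a)\,.
\]
The map $\bphi:\cA\times\cX\to\R^d$ is known. The vector $\ths=(\ths_h)_{h\in[H]}\in\R^{dH}$ and the parameters of the hidden Markov model are not. Let
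\[
\cF_t=\sigma\Bigl(\bigl(h_\tau,\bx_\tau,(\eta_\tau(a))_{a\in\cA}\bigr)_{\tau\leq t}\Bigr)
\qquad\text{and}\qquad
\cFall_t=\sigma(\cF_{t-1},h_t,\bx_t)\,,
\]
with $\cF_0$ trivial. The \emph{Markov property} of the model is that $(h_t,\bx_t)_{t>\tau}$ is independent of $\cF_\tau$ given $h_\tau$ (as in \citealp[Appendix~D.2]{LS26}).

\begin{assumption}[boundedness]
\label{ass:bound}
For all $a,\bx,h$, we have $|\bphi(a,\bx)^\top\ths_h|\leq1$, $\|\bphi(a,\bx)\|\leq1$, and $\|\ths_h\|\leq C_\theta$.
\end{assumption}

\begin{assumption}[noise]
\label{ass:noise}
For all $t,a$, we have $\E[\eta_t(a)\mid\cFall_t]=0$ and $\E[\eta_t(a)^2\mid\cFall_t]\leq C_\eta$.
\end{assumption}

\subsection{Pseudo-Regret}

The belief at round $t$ is $\bb_t=\P(h_t=\cdot\mid\bx_{1:t})$. The pseudo-regret is
\[
R_T=\sum_{t=1}^T\Bigl(\max_{a\in\cA}\mu_t(a)-\mu_t(a_t)\Bigr),
\qquad\text{where}\qquad
\mu_t(a)=\sum_{h\in[H]}\bb_t(h)\,\bphi(a,\bx_t)^\top\ths_h\,.
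\]

\section{Algorithm: Staged LinUCB on Estimated Beliefs}
\label{sec:algo}

\subsection{Belief Estimation Subroutine}

A subroutine maps $\bx_{1:t}$ to a probability vector $\hbb_t$ on $[H]$.

\begin{assumption}[belief estimation]
\label{ass:belief}
There are a constant $T_{\mathcal{B}}\geq0$, possibly unknown, and a known function $\Ub\geq0$, logarithmic in $\delta$ and with $\sum_{t\leq T}\Ub(t,\delta)=\tO(\sqrt T)$, such that for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\forall t\geq T_{\mathcal{B}}\bigl(1+\ln(1/\delta)\bigr),\qquad \|\hbb_t-\bb_t\|_1\leq\Ub(t,\delta)\,,
\]
for a labeling of the states that does not depend on $t$.
\end{assumption}

We fix a horizon $T$ and a risk $\delta\in(0,1)$, and write $U_t=\Ub(t,\delta/2)$ and $T_0=T_{\mathcal{B}}(1+\ln(2/\delta))$.

\subsection{The Strategy}

Let $\ell\geq1$ be an integer and $\lambda>0$. Round $t\in[T]$ belongs to stage $s_t=\lceil t/\ell\rceil$, and $n_t=(s_t-1)\ell$ rounds precede that stage. Define the features $\by_{t,a}=\hbb_t\otimes\bphi(a,\bx_t)$ and $\by_t=\by_{t,a_t}$, and for $n\geq1$,
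\[
G_n=\lambda I+\sum_{\tau=1}^n\by_\tau\by_\tau^\top\,,
\qquad
\hth_n=G_n^{-1}\sum_{\tau=1}^n r_\tau(a_\tau)\,\by_\tau\,.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textsc{Box A: Staged LinUCB on estimated beliefs} \citep{LS26}

\smallskip
Start from $G_0=\lambda I$ and $\hth_0=(1/\lambda,\ldots,1/\lambda)$. At each round $t\in[T]$:
\begin{enumerate}
\item observe $\bx_t$ and compute $\hbb_t$;
\item play $a_t\in\argmax_{a\in\cA}\bigl\{\by_{t,a}^\top\hth_{n_t}+\eps_{t,a}\bigr\}$, with a fixed rule for ties;
\item observe $r_t(a_t)$ and, if $\ell$ divides $t$, compute $G_t$ and $\hth_t$.
\end{enumerate}
\end{minipage}}
\end{center}

The bonuses are $\eps_{t,a}=1+\sqrt d/\lambda$ for $t\leq\ell$, and $\eps_{t,a}=U_t+f_t\,\|G_{n_t}^{-1}\by_{t,a}\|$ for $t>\ell$, where
\begin{align}
f_t&=\lambda\sqrt H\,C_\theta+\beta_t+\sum_{\tau=1}^{n_t}U_\tau\,,\nonumber\\
\beta_t&=4\sqrt{\frac{s_T\,n_t\,(1+s_t\gamma)}{\delta(1-\gamma)}}+\sqrt{\frac{4s_T\,n_t\,C_\eta}{\delta}}+\frac{2(s_t-1)\gamma}{1-\gamma}\,,\label{eq:beta}
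\end{align}
and $\gamma$ is the constant of Assumption~\ref{ass:forget} below. Both sequences are nondecreasing in $t\in[T]$.

We record two immediate facts. The strategy ignores the rewards of the current stage, so
\begin{equation}
\label{eq:meas}
a_t\text{ and }\by_t\text{ are }\sigma(\cF_{n_t},\bx_{1:t})\text{-measurable.}
\end{equation}
Also, Assumption~\ref{ass:bound} gives
\begin{equation}
\label{eq:basic}
\|\by_{t,a}\|\leq1\,,\qquad
|\mu_t(a)|\leq\min\{1,C_\theta\}\,,\qquad
|\mu_t(a)-\by_{t,a}^\top\ths|\leq\|\bb_t-\hbb_t\|_1\leq2\,.
\end{equation}

\section{Regret Bound}
\label{sec:bounds}

\subsection{Statement}

\begin{assumption}[forgetting]
\label{ass:forget}
There is $\gamma\in[0,1)$ such that for all $\tau<t$, the probability vectors
$\bq^{\tau,t}_h=\P(h_t=\cdot\mid h_\tau=h,\ \bx_{\tau+1:t})$ satisfy
$\|\bq^{\tau,t}_h-\bq^{\tau,t}_{h'}\|_1\leq2\gamma^{t-\tau}$ for all $h,h'\in[H]$.
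\end{assumption}

\begin{theorem}
\label{th:main}
Under Assumptions~\ref{ass:bound}, \ref{ass:noise}, \ref{ass:belief} and~\ref{ass:forget}, the strategy of Box~A satisfies, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
R_T\leq\Bigl(2+\frac{4T}{\lambda}\Bigr)T_0+2\sum_{t=1}^TU_t+2f_T\,\Gamma\,,
\quad\text{where}\quad
\Gamma=\min\Biggl\{\frac T\lambda,\ \sqrt{\frac{2dHT}{\lambda}\Bigl(1+\frac\ell\lambda\Bigr)}\Biggr\}.
\end{equation}
For $\lambda=T^{3/4}$ and $\ell=\lceil T^{3/4}\rceil$, this bound is $\cO(T^{7/8})$.
\end{theorem}

\paragraph{Comparison to \citet[Theorem~4.2]{LS26}.}
The closed-form bound of their Appendix~E.2 is~\eqref{eq:main} with $f_T$ replaced by an upper bound on it, and with $\Gamma^2$ replaced by
\[
\frac{2dHs_T\ell}{\lambda}\Bigl(1+\frac\ell\lambda\Bigr)\ln\Bigl(1+\frac{s_T\ell}{dH\lambda}\Bigr).
\]
This is at least $\Gamma^2$, because $s_T\ell\geq T$ and $2\ln(1+u)\geq\min\{u,2\}$ for $u=T/(dH\lambda)$. Theorem~\ref{th:main} thus implies their result, constants included.

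\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

The only random fluctuations to control are those of the stage sums
\[
W_s=\sum_{t\in[T]\,:\,s_t=s}\bigl(r_t(a_t)-\mu_t(a_t)\bigr)\,\by_t\,,\qquad s\in[s_T]\,.
\]

\begin{lemma}
\label{lm:stage}
For each stage $s$, we have $\E\|W_s\|^2\leq v\ell$, where $v=8\,\dfrac{1+\gamma}{1-\gamma}+2C_\eta$.
\end{lemma}

\begin{proof}
Write $r_t(a_t)-\mu_t(a_t)=z_t+\eta_t(a_t)$, where
\[
z_t=\sum_{h\in[H]}\bigl(\mathbf{1}_{\{h_t=h\}}-\bb_t(h)\bigr)\,\bphi(a_t,\bx_t)^\top\ths_h\ \in[-2,2]\,.
\]
Fix $\max\{n_t,1\}\leq\tau<t$ and let $\cG=\sigma(\cF_\tau,\bx_{\tau+1:t})$. By the Markov property, the law of $h_t$ given $\cG$ is $\bq^{\tau,t}_{h_\tau}$. By the tower rule, $\bb_t=\E[\bq^{\tau,t}_{h_\tau}\mid\bx_{1:t}]$ is a convex combination of the $\bq^{\tau,t}_h$. Since $a_t$ is $\cG$-measurable by~\eqref{eq:meas}, Assumptions~\ref{ass:bound} and~\ref{ass:forget} give
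\begin{equation}
\label{eq:key}
\bigl|\E[z_t\mid\cG]\bigr|\leq\|\bq^{\tau,t}_{h_\tau}-\bb_t\|_1\leq2\gamma^{t-\tau}\,.
\end{equation}
The factor $z_\tau\,\by_\tau^\top\by_t$ is $\cG$-measurable and lies in $[-2,2]$, so $\E[z_\tau z_t\,\by_\tau^\top\by_t]\leq4\gamma^{t-\tau}$. With sums over the rounds of stage $s$, expanding the square yields
\[
\E\Bigl\|\sum_t z_t\,\by_t\Bigr\|^2\leq4\ell\Bigl(1+2\sum_{j\geq1}\gamma^j\Bigr)=4\ell\,\frac{1+\gamma}{1-\gamma}\,.
\]
As $a_t$ and $\by_t$ are $\cFall_t$-measurable, the $\eta_t(a_t)\,\by_t$ are martingale increments by Assumption~\ref{ass:noise}, so $\E\|\sum_t\eta_t(a_t)\,\by_t\|^2\leq\ell C_\eta$. We conclude with $\|\boldsymbol{u}+\boldsymbol{u}'\|^2\leq2\|\boldsymbol{u}\|^2+2\|\boldsymbol{u}'\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: The favorable event.}
By Lemma~\ref{lm:stage} and Markov's inequality, $\sum_{s\leq s_T}\|W_s\|^2\leq2vs_T\ell/\delta$ with probability at least $1-\delta/2$. On this event, the Cauchy--Schwarz inequality gives, for all $t\in[T]$,
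\begin{equation}
\label{eq:dev}
\Bigl\|\sum_{s<s_t}W_s\Bigr\|^2\leq(s_t-1)\,\frac{2vs_T\ell}{\delta}
=\Bigl(16\,\frac{1+\gamma}{1-\gamma}+4C_\eta\Bigr)\frac{s_T\,n_t}{\delta}\leq\beta_t^2\,.
\end{equation}
By Assumption~\ref{ass:belief}, with probability at least $1-\delta/2$, we have $\|\hbb_t-\bb_t\|_1\leq U_t$ for all $t\geq T_0$. From now on we argue pathwise on the intersection of these two events. We label the states as in Assumption~\ref{ass:belief}, which affects none of $\mu_t$, $W_s$ and $\|\ths\|$.

\smallskip
\emph{Step 2: Confidence bounds.}
Let $t>\ell$ with $t\geq T_0$, and write $n=n_t$. By the definition of $\hth_n$,
\[
G_n(\hth_n-\ths)=-\lambda\ths+\sum_{s<s_t}W_s+\sum_{\tau=1}^n\bigl(\mu_\tau(a_\tau)-\by_\tau^\top\ths\bigr)\,\by_\tau\,.
\]
By Assumption~\ref{ass:bound}, \eqref{eq:dev} and~\eqref{eq:basic}, the three terms have norms at most $\lambda\sqrt H\,C_\theta$, $\beta_t$, and $2T_0+\sum_{\tau\leq n}U_\tau$. These add up to $f_t+2T_0$. Using~\eqref{eq:basic} again and $\|G_n^{-1}\by_{t,a}\|\leq1/\lambda$, we get, for all $a\in\cA$,
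\begin{equation}
\label{eq:conf}
\bigl|\by_{t,a}^\top\hth_n-\mu_t(a)\bigr|\leq U_t+(f_t+2T_0)\,\|G_n^{-1}\by_{t,a}\|\leq\eps_{t,a}+2T_0/\lambda\,.
\end{equation}

\smallskip
\emph{Step 3: Summing confidence bounds.}
For the same rounds, \eqref{eq:conf} and the choice of $a_t$ yield
\[
\max_{a\in\cA}\mu_t(a)\leq\by_t^\top\hth_n+\eps_{t,a_t}+2T_0/\lambda\leq\mu_t(a_t)+2\eps_{t,a_t}+4T_0/\lambda\,.
\]
By~\eqref{eq:basic}, a round $t<T_0$ contributes at most $2$ to $R_T$, and a round $t\leq\ell$ at most $2C_\theta\leq2f_T/\lambda$. Set $w_t=1/\lambda$ for $t\leq\ell$ and $w_t=\|G_{n_t}^{-1}\by_t\|$ for $t>\ell$. Then
\[
R_T\leq\Bigl(2+\frac{4T}{\lambda}\Bigr)T_0+2\sum_{t=1}^TU_t+2f_T\sum_{t=1}^Tw_t\,.
\]
Each $w_t$ is at most $1/\lambda$, and Lemma~\ref{lm:trace} below gives
\[
\sum_{t=1}^Tw_t^2\leq\frac{\ell}{\lambda^2}+\frac{dH}{\lambda}\Bigl(1+\frac\ell\lambda\Bigr)\leq\frac{2dH}{\lambda}\Bigl(1+\frac\ell\lambda\Bigr).
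\]
Hence $\sum_tw_t\leq\Gamma$ by the Cauchy--Schwarz inequality, which proves~\eqref{eq:main}.

For $\lambda=T^{3/4}$ and $\ell=\lceil T^{3/4}\rceil$, we have $\ell\leq2\lambda$ and $s_T=\cO(T^{1/4})$. Therefore $\Gamma\leq\sqrt{6dH}\,T^{1/8}$, while $\beta_T=\cO(s_T\sqrt T)$ and $f_T$ are $\cO(T^{3/4})$. The bound is thus $\cO(T^{7/8})$.
\end{proof}

The following deterministic inequality completes the argument.

\begin{lemma}
\label{lm:trace}
We have $\displaystyle\sum_{t=1}^T\|G_{n_t}^{-1}\by_t\|^2\leq\frac{dH}{\lambda}\Bigl(1+\frac\ell\lambda\Bigr)$.
\end{lemma}

\begin{proof}
Let $A$ and $A+D$ be the Gram matrices before and after a stage, so that this stage contributes $\tr(A^{-1}DA^{-1})$ to the sum. Since $A\succeq\lambda I$ and $0\preceq D\preceq\ell I$, the eigenvalues of $K=A^{-1/2}DA^{-1/2}$ lie in $[0,\ell/\lambda]$. On this interval, $u\leq(1+\ell/\lambda)\,u/(1+u)$, so $K\preceq(1+\ell/\lambda)\bigl(I-(I+K)^{-1}\bigr)$. Multiplying by $A^{-1/2}$ on the left and on the right gives
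\[
A^{-1}DA^{-1}\preceq(1+\ell/\lambda)\bigl(A^{-1}-(A+D)^{-1}\bigr)\,.
\]
Take traces and sum over stages. The right-hand side telescopes, and $\tr(G_0^{-1})=dH/\lambda$.
\end{proof}

\section{Limitations and Future Work}

As in the original theorem, the learner must know $T$, $\gamma$, $C_\theta$ and $C_\eta$, and the bound scales as $1/\sqrt\delta$. Assumption~\ref{ass:belief} is a hypothesis in both statements; we have not revisited its verification for spectral estimators, which is a separate result of \citet[Lemma~3.3]{LS26}. We prove no lower bound, and we do not claim that the $T^{3/4}$ rate of Appendix~\ref{app:retune} is optimal.

\appendix

\section{A Better Rate with Shorter Stages and Smaller Bonuses}
\label{app:retune}

The Cauchy--Schwarz inequality in~\eqref{eq:dev} suffices for the bonuses~\eqref{eq:beta}. Smaller bonuses become valid if we use instead the classical decomposition of block sums into a martingale and its conditional means.

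\begin{proposition}
Replace~\eqref{eq:beta} by
\[
\beta_t=\sqrt{\frac{2vs_T\ell}{\delta}}+\frac{2s_T\gamma}{1-\gamma}\,,
\]
with $v$ as in Lemma~\ref{lm:stage}. Under the assumptions of Theorem~\ref{th:main}, the bound~\eqref{eq:main} holds for the resulting strategy and the resulting $f_T$, with probability at least $1-\delta$. For $\lambda=\sqrt T$ and $\ell=\lceil\sqrt T\rceil$, it is $\tO(T^{3/4})$.
\end{proposition}

\begin{proof}
Let $m_s=\E[W_s\mid\cF_{(s-1)\ell}]$. The noise terms contribute nothing to $m_s$, by Assumption~\ref{ass:noise}. In the first stage, $a_t$ and $\by_t$ are functions of $\bx_{1:t}$, so $m_1=0$ by the definition of $\bb_t$. For $s\geq2$, apply~\eqref{eq:key} with $\tau=(s-1)\ell$. As $\by_t$ is $\cG$-measurable, the tower rule gives $\|m_s\|\leq\sum_{j\geq1}2\gamma^j=2\gamma/(1-\gamma)$.

The sums $N_k=\sum_{s\leq k}(W_s-m_s)$ form a martingale for the filtration $(\cF_{k\ell})_k$. By orthogonality of its increments and Lemma~\ref{lm:stage}, $\E\|N_{s_T}\|^2\leq\sum_s\E\|W_s\|^2\leq vs_T\ell$. Doob's maximal inequality for the nonnegative submartingale $\|N_k\|^2$ states that
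\[
\forall c>0,\qquad\P\Bigl(\max_{k\leq s_T}\|N_k\|^2>c\Bigr)\leq\frac{\E\|N_{s_T}\|^2}{c}\,.
\]
Take $c=2vs_T\ell/\delta$. With probability at least $1-\delta/2$, we then have $\|\sum_{s<s_t}W_s\|\leq\beta_t$ for all $t\in[T]$, which is the conclusion of~\eqref{eq:dev}. The rest of the proof of~\eqref{eq:main} only needs $(\beta_t)$ to be nonnegative and nondecreasing, so it applies unchanged.

For $\lambda=\sqrt T$ and $\ell=\lceil\sqrt T\rceil$, we have $T/\lambda=\sqrt T$, $f_T=\tO(\sqrt T)$, and $\Gamma\leq\sqrt{6dH}\,T^{1/4}$, which gives the stated rate.
\end{proof}

\end{document}
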